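# Nearly Tight Bounds for Range Searching Trees under Sparse Query Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fotakis, Kalavas and Psarros proposed two kinds of query-driven partition trees: trees searched with learned classifiers, and ring trees, which split by spheres. We study how far they can be improved for reporting which of $n$ points in $\mathbb R^d$, $d\ge3$, lie in a ball of fixed radius. The distribution of query centers is assumed to give mass at most $\alpha$ to every ball of that radius. In the worst case over pointsets and such distributions, the least expected query cost of an exact ring tree is
$$n\,\sin^d\!\Big(\min\big\{\tfrac{\pi}{2},\ \arcsin \alpha^{1/d}+\arcsin n^{-1/d}\big\}\Big),$$
up to a factor $2^{O(\sqrt d\log d)}\log n$. This factor is $n^{o(1)}$ when $d=O(\log n)$.

The lower bound holds, with a further loss of a factor $D$, for every partition tree whose node classifiers come from a fixed class of VC dimension $D$. The upper bound is a linear-size ring tree built without sampling any queries; we allow unbalanced splits and spheres of any radius. We also obtain bounds matching up to the same factors for trees that may miss a fraction $\delta\le 1/2$ of the output. As a consequence, there are instances with expected visiting number $O(\log n)$ on which every tree with classifiers from a given class of VC dimension $n^{o(1)}$ needs cost $\Omega(n^{0.58})$ to find even half of the output.

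## 1 Introduction

Partition trees are the standard way to answer range queries in linear space. Each node splits its points between its children, and a query descends into the children that it cannot rule out. In high dimension the worst-case guarantees of these trees are close to those of a linear scan, so it is natural to measure their cost in expectation over a distribution of queries.

Fotakis, Kalavas and Psarros [FKP25] develop two such approaches. The first learns, from sampled queries, a tree whose expected *visiting number* is within $O(\log n)$ of the optimum. The visiting number counts the nodes that a search would see if it could test for free whether the query stabs a node. To obtain a data structure, they replace this test by a small neural network at each node and accept a small loss of output points.

The second approach is for balls of a fixed radius $r$. It builds a *ring tree*, whose nodes split by spheres. Suppose that the distribution of query centers is *$(\alpha,r)$-sparse*, meaning that no ball of radius $r$ has mass above $\alpha$. Then their tree has expected query time $O(n\alpha^{O(1/d)}c\log n)$, where $c=2^{\Theta(d)}$ is the doubling constant. It is built from $\tilde O(n)$ samples in $\tilde O(n^{d+2})$ time.

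We show that on sparse distributions both approaches have the same limit, and we compute it. The main regime is $d=\Theta(\log n)$, where factors $2^{\Theta(d)}$ decide the exponent of $n$. The experiments of [FKP25], with $n=60000$ and $d=15$, have $d\approx\log_2 n$.

### 1.1 Related work

The closest lower bound is due to Pestov [Pes13]. He considers exact nearest neighbor search in concentrated spaces of dimension $\omega(\log n)$. For metric trees whose 1-Lipschitz decision functions have small VC dimension, he proves a bound of $\Omega(n^{1/4})$. We follow his plan of combining isoperimetry with uniform convergence. Andoni and Razenshteyn [AR16] similarly use bounded description complexity to prove lower bounds for data-dependent hashing. Kirshanova and Laarhoven [KL21] apply the Baernstein–Taylor rearrangement inequality to hashing and filtering on the sphere when $n=2^{\Theta(d)}$, and we use the same inequality. Our bound allows arbitrary partitions of the points, classifiers chosen after seeing the data, and errors.

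On the algorithmic side, Laarhoven [Laa15], building on [BDGL16], gives time–space tradeoffs for $2^{\Theta(d)}$ *uniformly random* points on a sphere. The near-linear-space end of his Theorem 2 is the quantity $Q_0$ below. We attain it for every pointset and every sparse distribution. The tradeoffs of [ALRW17] hold for worst-case pointsets, but they concern approximate search and are expressed through the approximation factor.

Our construction combines a randomly shifted grid, coverings in the style of Rogers [Rog63], and ball carving as in [AI06]. The new ingredient is its analysis, through a nearly sharp inequality for sparse measures (Lemma 4.1). That false negatives can be removed from near neighbor data structures at little cost is known from [Ahl17, Wei19]. Section 5 contains a simple instance of this phenomenon.

Among recent work, Kalavas and Psarros [KP26] carry the query-driven approach over to approximate range counting. Khanna, Padaki and Waingarten [KPW26] learn trees for nearest neighbor search when a perfect halfspace tree exists and the marginals are Gaussian-like. Bazzani and Dasgupta [BD26] analyze $k$-d trees on random data.

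### 1.2 Our results

**Question 1.1.** *What expected query cost can a partition tree with simple node tests guarantee on $(\alpha,r)$-sparse distributions?*

The answer is given by the spherical law of cosines. For $\kappa\in[0,1]$, define $\theta,\phi,\psi\in[0,\pi/2]$ by
$$\sin\theta=\alpha^{1/d},\qquad \sin\phi=n^{-1/d},\qquad \cos\psi=\max\{0,\ \cos\theta\cos\phi-\kappa\sin\theta\sin\phi\},\tag{1}$$
and put
$$Q_\kappa=n\sin^d\psi,\qquad\qquad \kappa(\delta)=\sqrt{1-\delta^{2/d}}.$$
The *miss rate* of a tree is the expected number of output points that it fails to report, divided by the expected output size. Throughout, $d\ge3$.

**Theorem 1.2** (Informal version of Theorem 3.4). *Fix $n,d,\alpha$, a number $\delta\in[0,1/2]$, and a class of classifiers of VC dimension $D$. There are $n$ points and an $(\alpha,r)$-sparse distribution on which every partition tree that is searched with these classifiers and has miss rate at most $\delta$ has expected cost at least*
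$$Q_{\kappa(\delta)}\big/\big(2^{O(\sqrt{d\log d})}D\log n\big).$$
*For $\delta=0$ the bound is $\Omega(Q_1/(d^4D\log n))$.*

The upper bound uses slightly more general ring trees than [FKP25]. Spheres may have radius below $r$, splits may be unbalanced, and leaves may be empty.

**Theorem 1.3** (Informal version of Theorem 4.5). *Given any $n$ points and $r$, and no query samples, we can build a random ring tree with $O(n)$ nodes. For every $\delta\in[0,1/2]$ it has a search procedure that, on every $(\alpha,r)$-sparse distribution, has expected miss rate at most $\delta$ and expected cost at most*
$$2^{O(\sqrt d\log d)}Q_{\kappa(\delta)}+O(d\log n).$$
*For $\delta=0$ this is the exact search procedure of [FKP25].*

The two theorems match up to $n^{o(1)}$ when $D=n^{o(1)}$ and $d\le(\log n)^{2-\Omega(1)}$. In this range, neither query samples nor learned classifiers improve the exponent that can be guaranteed from sparsity alone. They may still help on particular distributions. For larger $d$ we do not claim that the upper bound is tight.

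Exact search corresponds to $\kappa=1$, where $\psi=\min\{\pi/2,\theta+\phi\}$. Thus $Q_1=n$ precisely when
$$\alpha^{2/d}+n^{-2/d}\ge1 .$$
A constant miss rate corresponds, up to a factor $2^{O(\sqrt d)}$, to
$$Q_0=n\big(1-(1-\alpha^{2/d})(1-n^{-2/d})\big)^{d/2}.$$
The table shows the optimal exponents of $n$, rounded, for $\alpha=1/n$. For these parameters the bound of [FKP25] is at least linear.

| $d/\log_2 n$ | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|
| exact search | 0.477 | 0.792 | 1 | 1 |
| miss rate 1/2 | 0.239 | 0.404 | 0.585 | 0.741 |

When $\alpha=1/n$, the expected output size is at most 1. A stabbed node contains an output point, so *every* tree of logarithmic depth has expected visiting number $O(\log n)$. The table therefore also measures how far the visiting number can be from any cost that small classifiers achieve.

Finally, the gap between the two rows comes from storing each point only once.

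**Theorem 1.4** (Informal version of Theorem 5.1). *With probability at least $1-1/n$, a forest of $O(d\log d+\log n)$ of our trees answers all queries exactly. Its expected cost on sparse distributions is at most $2^{O(\sqrt d\log d)}Q_0\log^2 n$. In the worst case, $s$ trees with classifiers from a fixed class of VC dimension $D$ need cost $Q_0/(2^{O(\sqrt{d\log 2s})}D\log n)$, even at miss rate $1/2$.*

Section 2 fixes the model. Section 3 proves the lower bound, Section 4 proves the upper bound, and Section 5 treats forests.

## 2 Preliminaries

We assume $n\ge2$, $d\ge3$ and $\alpha\in(0,1]$, and we scale so that $r=1$. Balls are closed. Volume is normalized so that $\operatorname{vol}B(x,R)=R^d$, and all integrals and densities refer to this normalization. A Borel measure $\mu$ is *$\alpha$-sparse* if $\mu(B(x,1))\le\alpha$ for all $x$. Our hard distributions have densities, as [FKP25] require. All implicit constants are absolute. We put $\eta_d=10\sqrt{\ln d/d}$ and fix $d_0$ such that $\eta_d\le1/4$ for $d\ge d_0$.

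**Definition 2.1.** Let $\mathcal F$ be a class of measurable functions from $\mathbb R^d$ to $\{\text{none},\text{left},\text{right},\text{both},\text{all}\}$. Its VC dimension is that of the family of preimages of single answers, and $D\ge1$ denotes an upper bound on it.

An *$\mathcal F$-guided tree* on $P$ is a binary partition tree on $P$ with a classifier $f_v\in\mathcal F$ at each internal node $v$. A query $q$ visits the root. At a visited node $v$, the answer $f_v(q)$ says which children to visit. The answer "all" means that the whole subtree is visited. The search reports the points of $P\cap B(q,1)$ that lie in visited leaves.

The *cost* of the tree under $\mu$ is the expectation, over $q\sim\mu$, of the number of visited nodes plus the number of points in visited leaves. Its *miss rate* is the expected number of unreported points of $P\cap B(q,1)$, divided by $\mathbb E|P\cap B(q,1)|$, where $0/0=0$.

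There is no restriction on size, balance or preprocessing. The neural-network trees of [FKP25] use the answers none, both and all. For ReLU networks of constant depth with $W$ weights, $D=O(W\log W)$ [BHLM19].

In a *ring tree*, each internal node splits its points by a sphere, with center $c$ and radius $\rho>0$, and each leaf holds at most one point. The *standard search* visits the inner child if $\|q-c\|\le\rho+1$ and the outer child if $\|q-c\|\ge\rho-1$. It misses nothing and spends $O(d)$ time per node. A ring tree is a guided tree with $D=O(d)$, and this remains true if the two thresholds are changed.

For $a=\sin\theta$ and $b=\sin\phi$ in $(0,1]$ and $\kappa\in[-1,1]$, write $\chi_\kappa(a,b)=\sin\psi$, with $\psi$ given by the last formula in (1). Thus $Q_\kappa=n\,\chi_\kappa(\alpha^{1/d},n^{-1/d})^d$, and $\chi_\kappa$ is nondecreasing in $\kappa$. The next two lemmas are elementary, and we prove them in the appendices.

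**Lemma 2.2.** *Let $\kappa,\eta\in[0,1]$ and $\lambda\in(0,1]$.*

1. *$\chi_\kappa(a,b)$ is nondecreasing in $a$ and $b$, and $\max\{a,b\}\le\chi_\kappa(a,b)\le a+b$. In particular, $\max\{1,n\alpha\}\le Q_\kappa\le 2^d\max\{1,n\alpha\}$.*
2. *$\chi_\kappa(\lambda a,\lambda b)\ge\lambda\,\chi_\kappa(a,b)$.*
3. *$\chi_{\kappa-\eta}(a,b)\ge\sqrt{1-\eta}\;\chi_\kappa(a,b)$.*

**Lemma 2.3.**

1. *If $\mu$ is $\alpha$-sparse and $R\ge1$, then $\mu(B(x,R))\le3d\,\alpha R^d$ for all $x$.*
2. *For $1<\lambda\le d^4$, the unit ball can be covered by $O(d^2\log d)\,\lambda^d$ balls of radius $1/\lambda$.*

Let $v_m(s)$ be the normalized measure of a cap of angular radius $\arcsin s$ on the unit sphere $S^m$, where $m\ge1$. Then
$$v_m(s)=c_m s^m\int_0^1y^{m-1}(1-s^2y^2)^{-1/2}\,dy,\qquad c_m=\Big(\int_0^\pi\sin^{m-1}t\,dt\Big)^{-1}\ge\frac1\pi .$$
Since $v_m(1)=1/2$, it follows that
$$v_m(s)/s^m\ \text{ is nondecreasing in $s$ and lies in }\ \big[\tfrac1{\pi m},\tfrac12\big].\tag{2}$$
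A coordinate of a uniform point of $S^m$ exceeds $t\in[0,1]$ with probability $v_m(\sqrt{1-t^2})$.

We use three classical results.

**Theorem 2.4** (Baernstein–Taylor [BT76]). *Let $G,U\subseteq S^m$ be measurable, and let $G^*,U^*$ be caps with a common center and the same respective measures. For every angle $\theta$, the product measure of $\{(u,x)\in G\times U:\angle(u,x)\le\theta\}$ does not decrease when $G,U$ are replaced by $G^*,U^*$.*

**Theorem 2.5** (Haussler [Hau95]). *Let $\mu$ be a probability measure and $\iota\in(0,1)$. A family of measurable sets of VC dimension at most $D$ has an $\iota$-cover in $L^1(\mu)$ of size at most $e(D+1)(2e/\iota)^D$.*

**Theorem 2.6** (Brunn–Minkowski; see [Gar02]). *For nonempty compact $A\subset\mathbb R^d$ and $\tau\ge0$, we have $\operatorname{vol}(A+B(0,\tau))^{1/d}\ge\operatorname{vol}(A)^{1/d}+\tau$.*

## 3 A Lower Bound for Guided Trees

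In this section we place the points and the queries on concentric spheres. A cheap tree has few frequently visited nodes, so the classifiers at these nodes cannot memorize a random pointset. Just below them are rarely visited nodes, and rearrangement shows that each of these serves only a tiny part of the data sphere.

We first record the bound that comes from the output size.

**Lemma 3.1.** *There are $n$ points and an $\alpha$-sparse distribution with a density on which every guided tree with miss rate $\delta$ has cost at least $(1-\delta)\max\{1,n\alpha\}/4$.*

*Proof.* Let $\mu$ be uniform on $B(0,\alpha^{-1/d})$, and let $P\subset B(0,1/d)$. With probability $(1-1/d)^d\alpha\ge\alpha/4$, the query lies in $B(0,1-1/d)$, and then its answer is all of $P$. The cost is at least 1 and at least the expected number of reported points. ∎

All our lower bounds follow from the next statement.

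**Proposition 3.2.** *Let $\kappa\in[0,1]$, $\eta\in[1/d,1/2]$ and $\varepsilon\in(0,1/10]$. Put $\gamma=\Pr[\xi\ge\kappa-\eta]$, where $\xi$ is a coordinate of a uniform point of $S^{d-2}$. For every class $\mathcal F$ of VC dimension at most $D$, there are $n$ points and an $\alpha$-sparse distribution with a density on which every $\mathcal F$-guided tree with miss rate below $(1-8\varepsilon)\gamma$ has cost*
$$\Omega\!\left(\frac{\varepsilon^5(1-\eta)^{d/2}}{d^4D\log n}\,Q_\kappa\right).$$

The proof occupies the next three subsections. Put $a=\alpha^{1/d}$ and $b=n^{-1/d}$. If $a/b\notin[1/d,d]$, then $Q_\kappa\le n(a+b)^d\le e\max\{1,n\alpha\}$, and Lemma 3.1 suffices. So assume $1/d\le a/b\le d$.

### 3.1 The instance

Let $m=d-1$, and let $\nu$ be the uniform probability measure on $S^m$. Because the sphere has dimension $m$ rather than $d$, we adjust the angles. Put $\lambda=\min\{a,b\}^{1/m}<1$, and define acute angles $\theta',\phi'$ by $\sin\theta'=\lambda a$ and $\sin\phi'=\lambda b$. Then $\sin^m\theta'\le\alpha$ and $\sin^m\phi'\le1/n$. By Lemma 2.2,
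$$\chi_\kappa(\sin\theta',\sin\phi')^m\ \ge\ \frac{\min\{a,b\}}{a+b}\,\chi_\kappa(a,b)^d\ \ge\ \frac{Q_\kappa}{(d+1)n}.\tag{3}$$

Let $\sigma=1/\sin\theta'$ and $V=v_m(\sin\theta')$. Choose $\sigma'<\sigma$ so close to $\sigma$ that $\sigma'>\max\{1,\sigma\cos2\theta'\}$ and $v_m(1/\sigma')\le(1+\varepsilon)V$. The query is $q=tx$, where $x\sim\nu$ and $t$ is independent and uniform in $[\sigma',\sigma]$. Call its distribution $\mu$.

A unit ball meets the sphere $tS^m$ in a cap of diameter at most $2<2t$. This cap has angular radius at most $\arcsin(1/t)$. Hence, by (2),
$$\mu(B(z,1))\le(1+\varepsilon)V\le\sin^m\theta'\le\alpha\qquad\text{for all }z.\tag{4}$$

The data points are $p_i=(\sigma\cos\theta')\,u_i$, for independent directions $u_1,\dots,u_n\sim\nu$. For $u\in S^m$ let
$$N(u)=\{tx:\ t\in[\sigma',\sigma],\ \angle(x,u)\le\theta'\},\qquad\text{so that}\quad\mu(N(u))=V.$$
Every query $tx\in N(u_i)$ has $p_i$ in its answer. Indeed, $|t-\sigma\cos^2\theta'|\le\sigma\sin^2\theta'$, and therefore
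$$\|tx-p_i\|^2\le(t-\sigma\cos^2\theta')^2+\sigma^2\cos^2\theta'\sin^2\theta'\le\sigma^2\sin^2\theta'=1 .$$

### 3.2 A single node

Say that a measurable set $U$ of queries *serves* a direction $u$ if $\mu(N(u)\setminus U)<(1-3\varepsilon)\gamma V$. Put
$$\beta=\frac{\varepsilon^2(1-\eta)^{d/2}\,Q_\kappa}{8d^2n}.$$

**Lemma 3.3.** *If $\mu(U)\le2\beta$, then the directions served by $U$ have $\nu$-measure at most $1/n$.*

*Proof.* Suppose not. Choose a set $G$ of served directions of measure exactly $v_m(\sin\phi')\le1/n$. Let
$$U'=\{x\in S^m:\ \Pr_t[tx\in U]\ge\varepsilon\},\qquad\text{so that}\quad\mu(U)\ge\varepsilon\,\nu(U').$$
For $u\in G$, the fraction of the $\theta'$-cap around $u$ that lies outside $U'$ is less than $(1-3\varepsilon)\gamma/(1-\varepsilon)\le(1-\varepsilon)^2\gamma$.

Replace $G$ and $U'$ by caps $G^*$ and $U^*$ of the same measures around a pole $o$. Draw $u$ uniformly from $G^*$, and then $x$ uniformly from the $\theta'$-cap around $u$. By Theorem 2.4,
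$$\Pr[x\notin U^*]<(1-\varepsilon)^2\gamma.\tag{5}$$

Let $\phi_1=\angle(o,u)$ and $\theta_1=\angle(u,x)$. The direction from $u$ to $x$ is uniform in the tangent space at $u$. Thus
$$\cos\angle(o,x)=\cos\theta_1\cos\phi_1-\xi\sin\theta_1\sin\phi_1,$$
where $\theta_1,\phi_1,\xi$ are independent and $\xi$ is distributed as in Proposition 3.2. By the monotonicity in (2), each of the events
$$\sin\theta_1\ge\varepsilon^{1/m}\sin\theta',\qquad\sin\phi_1\ge\varepsilon^{1/m}\sin\phi'$$
has probability at least $1-\varepsilon$. So with probability at least $(1-\varepsilon)^2\gamma$, both hold and $\xi\ge\kappa-\eta$.

By (5), some such outcome has $x\in U^*$. For this outcome, Lemma 2.2 gives
$$\sin\min\{\angle(o,x),\pi/2\}=\chi_\xi(\sin\theta_1,\sin\phi_1)\ge\sqrt{1-\eta}\;\varepsilon^{1/m}\,\chi_\kappa(\sin\theta',\sin\phi').$$
The angular radius of $U^*$ is at least $\angle(o,x)$. By (2) and (3),
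$$\mu(U)\ge\varepsilon\,\nu(U^*)\ge\frac{\varepsilon^2(1-\eta)^{m/2}\,Q_\kappa}{\pi m(d+1)n}>2\beta,$$
a contradiction. ∎

### 3.3 The whole tree

*Proof of Proposition 3.2.* We first discretize the classifiers. Let $\iota=\min\{\beta,\varepsilon\gamma V\}/n$. We have $Q_\kappa\ge1$. By (2) we also have $\gamma\ge\Pr[\xi\ge1-1/d]\ge d^{-O(d)}$ and $V\ge\min\{a,b\}^d/(\pi d)\ge d^{-O(d)}/n$. Hence
$$\log(1/\iota)=O\big(\log n+d\log d+\log(1/\varepsilon)\big).$$
Apply Theorem 2.5 with accuracy $\iota/10$ to the five preimages of each classifier, and keep one classifier for each resulting 5-tuple. This gives $\mathcal F_0\subseteq\mathcal F$ with $\log|\mathcal F_0|=O(D\log(1/\iota))$. Every $f\in\mathcal F$ agrees with a member of $\mathcal F_0$ outside a set of $\mu$-measure at most $\iota$. Let
$$k=\big\lfloor\varepsilon^2n/\ln(8|\mathcal F_0|)\big\rfloor\le\varepsilon n/2 .$$
The quantity $\max\{1,k\}\,\beta$ is at least of the order claimed in the proposition. Every tree has cost at least $1\ge\beta$, so we may assume $k\ge1$. It suffices to find a pointset on which cost at most $k\beta$ forces miss rate at least $(1-8\varepsilon)\gamma$.

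A *sketch* is a binary tree with at most $k$ internal nodes, each labeled by a member of $\mathcal F_0$. It stores no points. There are at most $(8|\mathcal F_0|)^k\le e^{\varepsilon^2n}$ sketches. For a leaf $z$ of a sketch, let $\tilde U_z$ be the set of queries that visit $z$. Call a direction *exceptional* for the sketch if it is served by some $\tilde U_z$ with $\mu(\tilde U_z)\le2\beta$.

By Lemma 3.3, the exceptional directions of a sketch have measure at most $(k+1)/n\le\varepsilon$. By Hoeffding's inequality, more than $2\varepsilon n$ of the $u_i$ are exceptional with probability at most $e^{-2\varepsilon^2n}$. So with probability at least $1-e^{-\varepsilon^2n}>0$, every sketch has at most $2\varepsilon n$ exceptional data points. Fix such a pointset.

Let $T$ be a guided tree of cost at most $k\beta$, and let $U_v$ be the set of queries that visit a node $v$. Call $v$ *heavy* if $\mu(U_v)\ge\beta$, and *light* otherwise. The root is heavy, and so are the ancestors of any heavy node. There are at most $k$ heavy nodes, and the heavy leaves hold at most $k$ points in total.

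Keep the heavy nodes and their children, and replace the classifiers at heavy nodes by their approximations in $\mathcal F_0$. The result is a sketch. The searches in $T$ and in the sketch agree on the kept nodes, except for a set of queries of measure at most $k\iota\le\min\{\beta,\varepsilon\gamma V\}$.

At least $(1-3\varepsilon)n$ points are neither exceptional for this sketch nor stored in a heavy leaf. Such a point $p_i$ belongs to a light node $z$ that is a leaf of the sketch. We have $\mu(\tilde U_z)\le2\beta$, so $\tilde U_z$ does not serve $u_i$. Therefore
$$\mu(N(u_i)\setminus U_z)\ge(1-4\varepsilon)\gamma V,$$
and all these queries miss $p_i$. By (4), the expected output size is at most $(1+\varepsilon)Vn$. So the miss rate is at least
$$\frac{(1-3\varepsilon)(1-4\varepsilon)}{1+\varepsilon}\,\gamma\ge(1-8\varepsilon)\gamma.\qquad∎$$

We now choose the parameters.

**Theorem 3.4.** *Let $n\ge2$, $d\ge3$, $\alpha\in(0,1]$ and $\delta\in[0,1/2]$, and let $\mathcal F$ have VC dimension at most $D$. There are $n$ points in $\mathbb R^d$ and an $\alpha$-sparse distribution with a density on which every $\mathcal F$-guided tree with miss rate at most $\delta$ has cost at least*
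$$\frac{Q_{\kappa(\delta)}}{2^{O(\sqrt{d\log d})}\,D\log n}.$$
*For $\delta=0$, the cost is $\Omega(Q_1/(d^4D\log n))$.*

*Proof.* For $\delta=0$, apply Proposition 3.2 with $\kappa=1$, $\eta=1/d$ and $\varepsilon=1/10$. Now let $\delta>0$. If $d<d_0$, use Lemmas 3.1 and 2.2(1). Otherwise take $\kappa=\kappa(\delta)$, $\eta=\eta_d$ and $\varepsilon=1/100$. Then $(1-\eta)^{d/2}=2^{-O(\sqrt{d\log d})}$, and it suffices to check that $\gamma\ge3\delta/2$.

If $\kappa\le\eta/2$, then (2) gives $\gamma\ge1-\frac12(1-\eta^2/4)^{(d-2)/2}\ge3/4$.

If $\kappa>\eta/2$, then $1-(\kappa-\eta/2)^2\ge(1-\kappa^2)(1+\eta^2/4)$. Since $(1-\kappa^2)^{d/2}=\delta$, (2) gives
$$\gamma\ge\Pr[\xi\ge\kappa-\eta/2]\ge\frac{\delta\,(1+\eta^2/4)^{d/2}}{\pi d}\ge\frac{3\delta}2.\qquad∎$$

## 4 Nearly-Optimal Ring Trees

In this section we match Theorem 3.4 for arbitrary pointsets and sparse distributions. Fix $\kappa\in[0,1]$, let $\theta,\phi,\psi$ be as in (1), and put
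$$R(\rho)=\sqrt{\rho^2+2\kappa\rho+1}.$$
Our search enters a ball $B(c,\rho)$ only if $\|q-c\|\le R(\rho)$. For $\kappa=1$ this is the standard test.

### 4.1 Level sets of sparse distributions

A single ball can be entered with high probability. The following lemma shows that the centers of such balls occupy little volume, at every scale $\rho$.

**Lemma 4.1.** *Let $\mu$ be an $\alpha$-sparse measure of total mass $w\le1$. Let $\rho>0$ and $g(x)=\mu(B(x,R(\rho)))$. For every $t\ge t_0:=18d^2Q_\kappa/n$,*
$$t\cdot\operatorname{vol}\{x:g(x)\ge t\}\ \le\ 18d^2\,w\,\rho^d\,Q_\kappa .$$

The idea is that a ball of large mass cannot have this mass concentrated, because $\mu$ is sparse. So the centroid of the mass is close to the center of the ball. We can then move the center in any direction and keep much of the mass, while increasing the radius by less than the distance moved. Brunn–Minkowski turns this into a volume bound.

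*Proof.* Write $R=R(\rho)$ and $t=18d^2\omega^d$, so that $\omega\ge\sin\psi$. The set $A=\{g\ge t\}$ is compact, since $g$ is upper semicontinuous and vanishes at infinity. We may assume that $A$ is nonempty. Then $t\le1$, so $\psi<\pi/2$. Put
$$\sigma=1/\sin\theta,\qquad h=\sigma\sin\psi\ge1 .$$

*The centroid.* Fix $x\in A$. Let $Y$ have distribution $\mu$ conditioned on $B(x,R)$, and let $\bar y=\mathbb EY$. By Lemma 2.3(1),
$$\mu\big(B(\bar y,(1+1/d)h)\big)\le9d\,\alpha h^d=9d\sin^d\psi\le t/(2d).$$
Hence $\mathbb E\|Y-\bar y\|^2\ge(1-\frac1{2d})(1+\frac1d)^2h^2\ge h^2$. On the other hand,
$$\mathbb E\|Y-\bar y\|^2+\|\bar y-x\|^2=\mathbb E\|Y-x\|^2\le R^2.$$
It follows that $R\ge h$ and $\|\bar y-x\|\le\ell:=\sqrt{R^2-h^2}$.

*Moving the center.* Let $\tau\ge0$ and $S=\sqrt{h^2+(\ell+\tau)^2}$. If $\|z-x\|\le\tau$, then
$$\mathbb E\|Y-z\|^2=\mathbb E\|Y-x\|^2+2\langle\bar y-x,x-z\rangle+\|x-z\|^2\le R^2+2\ell\tau+\tau^2=S^2 .$$
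By Markov's inequality, $\mu(B(z,S\sqrt{1+1/d}))\ge t/(d+1)$. This holds for every $z\in A+B(0,\tau)$. The integral of the left side over all $z\in\mathbb R^d$ is $w(1+1/d)^{d/2}S^d\le2wS^d$. Thus
$$\operatorname{vol}(A+B(0,\tau))\le2(d+1)wS^d/t\le w\,(S/\omega)^d.$$
Using Theorem 2.6, and then $w\le1$ and $\omega\ge\sin\psi$, we obtain
$$\omega\operatorname{vol}(A)^{1/d}\le w^{1/d}S-\omega\tau\le w^{1/d}\,(S-\tau\sin\psi).$$
Put $W=\rho/\sin\phi$, so that $(W\sin\psi)^d=\rho^dQ_\kappa$. It remains to show that whenever $R(\rho)\ge h$, some $\tau\ge0$ satisfies
$$S-\tau\sin\psi\le W\sin\psi.\tag{6}$$

*Choosing $\tau$.* Expanding and using (1), we have for every $\rho>0$
$$h^2+(W-\sigma\cos\psi)^2-R(\rho)^2=(W\cos\phi-\sigma\cos\theta)^2\ge0.\tag{7}$$
At the value of $\rho$ for which $W=\sigma\cos\psi$, this gives $R(\rho)\le h$. Since $R(\cdot)$ is strictly increasing, $R(\rho)\ge h$ implies $W\ge\sigma\cos\psi$. Then (7) gives $\ell\le W-\sigma\cos\psi$.

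Suppose first that $R(\rho)\le h/\cos\psi$, that is, $\ell\le h\tan\psi$. Take $\tau=h\tan\psi-\ell$. Then $S=h/\cos\psi$, and
$$S-\tau\sin\psi=h\cos\psi+\ell\sin\psi=(\sigma\cos\psi+\ell)\sin\psi\le W\sin\psi .$$

Suppose next that $R(\rho)>h/\cos\psi$. Since $h/\cos\psi>1=R(0)$, there is $\rho'\in(0,\rho)$ with $R(\rho')=h/\cos\psi$. The first case, applied to $\rho'$, has $\tau=0$ and gives $R(\rho')/\rho'\le\sin\psi/\sin\phi$. The ratio $R(\rho)/\rho$ is decreasing in $\rho$, so (6) holds for $\rho$ with $\tau=0$. ∎

**Corollary 4.2.** *In the setting of Lemma 4.1,*
$$\int\max\{g(x)-t_0,0\}\,dx\le18d^3\,w\,\rho^d\,Q_\kappa\ln R(\rho).$$

*Proof.* By Lemmas 2.3(1) and 2.2(1), $g\le3d\alpha R(\rho)^d\le t_0R(\rho)^d$. Integrate the bound on $\operatorname{vol}\{g\ge t\}$ from $t_0$ to $t_0R(\rho)^d$. ∎

### 4.2 Building the tree

The construction has three stages and depends only on $P$. Almost surely, no data point lies on a separator.

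**Stage 1: a grid.** Take a grid of side $d$ with a uniformly random shift. The root of the tree is a sphere that encloses $P$, and its outer child is an empty leaf. All queries that go further lie in a bounded set.

Below the root, separate the nonempty grid cells by grid hyperplanes. At each step, take the first coordinate in which the remaining cells differ, and split its distinct values at their median. This gives a tree of depth at most $d\lceil\log_2n\rceil$, with one leaf for each nonempty cell.

Replace each hyperplane by a large sphere that splits $P$ in the same way. Since the relevant queries are bounded, we can take it so large that a query sent to either side by the standard search is within distance 2 of the corresponding halfspace.

**Stage 2: a hierarchy of balls.** Let
$$L=\lceil\sqrt d\,\rceil,\qquad\lambda=d^{4/L},\qquad\rho_j=d^3\lambda^{-j}\quad(0\le j\le L),$$
so that $\rho_L=1/d$. Fix an ordered covering of the unit ball by $K$ balls of radius $1/\lambda$, as in Lemma 2.3(2). Both $K$ and $M:=4(K/\lambda^d)^L$ are $2^{O(\sqrt d\log d)}$.

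The *template* is the complete $K$-ary tree of balls of depth $L$ with root $B(0,\rho_0)$. The children of a ball are the scaled and translated copy of the covering. A point of the root ball is *assigned* to one node on each level, by always moving to the first child that contains it.

For each nonempty grid cell $C$, with center $o_C$, draw a uniformly random rotation $\Phi$ and an independent uniform $u\in B(0,d^3-d^2)$. Place the template by the map $x\mapsto o_C+u+\Phi x$. The root ball then contains $C$, whose circumradius is at most $d^2$. The density of $u$ is at most $4\rho_0^{-d}$.

Call a template node *occupied* if some point of $P\cap C$ is assigned to it. Each occupied node becomes a *marked* node of the ring tree, which splits by the boundary of its ball. The inner child is its first occupied child. The outer child is its next occupied sibling, or an empty leaf if there is none. These splits agree with the assignment. Attach the result at the Stage 1 leaf of $C$.

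Finally, bypass every marked node that has no occupied sibling and exactly one occupied child. Such a node separates nothing, and only $O(|P\cap C|)$ nodes remain.

**Stage 3: single points.** The inner child of an occupied node of level $L$ is a tree of linear size that separates its points from each other, for example by concentric spheres around a generic center.

The tree has $O(n)$ nodes and takes $O(dn)$ space. Only occupied template nodes and their children need to be generated. Given the covering, which depends only on $d$, the construction takes $2^{O(\sqrt d\log d)}n+O(dn\log n)$ operations on real numbers.

The *$\kappa$-search* is the standard search with one change: at a marked node with ball $B(c,\rho)$, it visits the inner child only if $\|q-c\|\le R(\rho)$.

### 4.3 Query cost and miss rate

**Lemma 4.3.** *For every $\alpha$-sparse distribution $\mu$, the cost of the $\kappa$-search is at most $2^{O(\sqrt d\log d)}Q_\kappa+O(d\log n)$, in expectation over the construction.*

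*Proof.* The hyperplanes of Stage 1 cut space into boxes, one for each leaf, and each box is a union of grid cells. A query $q$ reaches a leaf only if $q+[-2,2]^d$ meets its box. This cube meets $(1+4/d)^d\le e^4$ grid cells in expectation. So Stage 1 contributes $O(d\log n)$.

Let $\mu_C$ be the restriction of $\mu$ to the queries that reach the leaf of $C$, and let $w_C$ be its mass. We have just shown that $\mathbb E\sum_Cw_C\le e^4$.

Condition on Stage 1, and fix a cell $C$ and a level $j$. Let $g(x)=\mu_C(B(x,R(\rho_j)))$. The center of each of the $K^j$ template nodes of this level has density at most $4\rho_0^{-d}$. These densities sum to at most $M\rho_j^{-d}$. At most $|P\cap C|$ of the nodes are occupied. Writing $g\le t_0+\max\{g-t_0,0\}$ and using Corollary 4.2, we get
$$\mathbb E\sum_{\text{occupied centers }c}g(c)\ \le\ t_0\,|P\cap C|+18d^3M\,w_C\,Q_\kappa\ln(d^3+1).$$
Sum over $C$ and $j$, and average over Stage 1. The expected number of marked nodes at which the search moves inward is at most $d^{O(1)}MQ_\kappa$. A path of outer edges in Stage 2 has at most $K+1$ nodes, and it is entered either by such a move or from Stage 1. Hence Stage 2 contributes at most $d^{O(1)}KMQ_\kappa$.

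If a query enters a Stage 3 tree, then all points of that tree are within distance $R(\rho_L)+\rho_L\le1+2/d$ of it. By Lemma 2.3(1), Stage 3 contributes $O(dn\alpha)=O(dQ_\kappa)$. ∎

**Lemma 4.4.** *Let $p\in P$ and $\|y\|\le1$. Let $c_0,\dots,c_L$ be the centers of the balls to which $p$ is assigned. If*
$$\langle p-c_j,y\rangle\le\kappa\rho_j\quad\text{for all }j,\tag{8}$$
*then the $\kappa$-search for $q=p+y$ reports $p$. Condition (8) fails with probability at most $2d\,(1-\kappa^2)^{(d-1)/2}$.*

*Proof.* Standard tests never lose $p$. The only other tests on the path to $p$ are the inner tests at the balls $B(c_j,\rho_j)$. Under (8) we have $\|q-c_j\|^2\le\rho_j^2+2\kappa\rho_j+1$, so these succeed.

Let $x=\Phi^{-1}(p-o_C-u)$ be the position of $p$ in the template. Then $p-c_j=\Phi z_j(x)$, where $z_j(x)$ depends only on $x$ and has norm at most $\rho_j$. Given $\Phi$, the point $x$ lies in $B(0,\rho_0)$ and has density at most $4\rho_0^{-d}$. So any event has at most 4 times the probability it would have if $x$ were uniform in this ball and independent of $\Phi$.

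In that case $\Phi z_j(x)$ has a uniform direction. By (2), each $j$ then violates (8) with probability at most $\frac12(1-\kappa^2)^{(d-1)/2}$. There are $L+1\le d$ levels. ∎

**Theorem 4.5.** *Let $P$ be any set of $n$ points in $\mathbb R^d$, $d\ge3$, and let $T$ be the random ring tree above, which has $O(n)$ nodes. For every $\delta\in[0,1/2]$ there is $\kappa'$, depending only on $d$ and $\delta$ and equal to 1 when $\delta=0$, such that the $\kappa'$-search satisfies the following.*

1. *For every query $q$, each point of $P\cap B(q,1)$ is missed with probability at most $\delta/4$.*
2. *For every $\alpha$ and every $\alpha$-sparse distribution, the expected cost is at most $2^{O(\sqrt d\log d)}Q_{\kappa(\delta)}+O(d\log n)$.*

*In particular, for each such distribution, with probability at least $1/2$ the tree has miss rate at most $\delta$ and cost at most four times this bound.*

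*Proof.* If $d<d_0$, take $\kappa'=1$ and use Lemmas 4.3 and 2.2(1). Otherwise let $\kappa=\kappa(\delta)$ and $\kappa'=\min\{1,\kappa+\eta_d\}$. By Lemma 2.2(3), $Q_{\kappa'}\le(1-\eta_d)^{-d/2}Q_\kappa$, so Lemma 4.3 gives the cost.

If $\kappa'=1$, nothing is missed. Otherwise $1-\kappa^2\ge\eta_d\ge1/d$ and $1-\kappa'^2\le(1-\kappa^2)(1-\eta_d^2)$. By Lemma 4.4, the probability of a miss is at most
$$2d^{3/2}(1-\eta_d^2)^{(d-1)/2}\,\delta\le\delta/4 .$$
The last claim follows from Markov's inequality. ∎

## 5 Forests

In this section we allow $s$ trees on the same pointset. A query searches all of them and reports the union of their outputs. The cost of the forest is the sum of the costs of its trees, and its miss rate refers to the union.

**Theorem 5.1.** *Let $n\ge2$, $d\ge3$ and $\alpha\in(0,1]$.*

1. *For any $n$ points there is a random forest of $O(d\log d+\log n)$ ring trees that, with probability at least $1-1/n$, answers all queries exactly. Its expected cost on every $\alpha$-sparse distribution is at most $2^{O(\sqrt d\log d)}Q_0\log^2n$.*
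2. *Let $s\ge1$, and let $\mathcal F$ have VC dimension at most $D$. There are $n$ points and an $\alpha$-sparse distribution on which every forest of $s$ $\mathcal F$-guided trees with miss rate at most $1/2$ has cost at least $Q_0/(2^{O(\sqrt{d\log2s})}D\log n)$.*

*Proof.* 1. If $d<d_0$, one tree with the standard search suffices, by Lemmas 4.3 and 2.2(1). Otherwise let $\eta=\eta_d$, and let $\mathcal N$ be an $\eta$-net of the unit ball of size at most $(3/\eta)^d$. Build $s=\lceil\log_2(n^2|\mathcal N|)\rceil$ independent trees, and use the $2\eta$-search in each. Lemmas 4.3 and 2.2(3) give the cost.

Fix $p\in P$ and $y\in\mathcal N$. By Lemma 4.4, each tree satisfies (8) with $\kappa=\eta$ with probability at least $1/2$. So with probability at least $1-1/n$, every pair $(p,y)$ has such a tree. For any $y'$ in the unit ball within distance $\eta$ of $y$, the same tree satisfies (8) with $\kappa=2\eta$. It therefore reports $p$ on the query $p+y'$.

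2. Let $\eta=\sqrt{6\ln(2s)/d}$. If $\eta>1/2$, then $2^d=2^{O(\sqrt{d\log2s})}$. In this case Lemma 2.2(1) and the instance of Lemma 3.1 suffice, since the output bound applies equally to forests.

Otherwise apply Proposition 3.2 with $\kappa=0$ and $\varepsilon=1/(40s)$. By (2), $\gamma\ge1-\frac12e^{-\eta^2d/6}=1-\frac1{4s}$, and so $(1-8\varepsilon)\gamma>1-\frac1{2s}$. The forest reports at least half of the expected output, so one of its trees has miss rate at most $1-\frac1{2s}$. The proposition applies to this tree. Since $\log 2s=O(d)$, the factor $s^5d^4(1-\eta)^{-d/2}$ is $2^{O(\sqrt{d\log2s})}$. ∎

## A Proof of Lemma 2.2

1. Monotonicity is immediate from (1). The bounds follow from $\max\{\theta,\phi\}\le\psi\le\min\{\theta+\phi,\pi/2\}$.

2. As long as $\chi_\kappa(\lambda a,\lambda b)<1$,
$$\lambda^{-2}\chi_\kappa(\lambda a,\lambda b)^2=a^2+b^2-(1+\kappa^2)\lambda^2a^2b^2+2\kappa ab\sqrt{(1-\lambda^2a^2)(1-\lambda^2b^2)}.$$
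For larger $\lambda$ the left side equals $\lambda^{-2}$. So it is continuous and nonincreasing on $(0,1]$, and it is smallest at $\lambda=1$.

3. Let $H_\kappa=1-\cos\theta\cos\phi+\kappa ab$. Then $\chi_\kappa^2=F(H_\kappa)$, where $F(H)=1-\max\{1-H,0\}^2$ is concave and nondecreasing, with $F(0)=0$. Since $\cos(\theta-\phi)\le1$, we have $H_\kappa\ge H_0\ge ab$. Hence $H_{\kappa-\eta}=H_\kappa-\eta ab\ge(1-\eta)H_\kappa$, and so $F(H_{\kappa-\eta})\ge(1-\eta)F(H_\kappa)$. ∎

## B Proof of Lemma 2.3

Let $0<s<R$ and $t=\sqrt{R^2-s^2}$, and let $z$ be uniform in $B(0,t)$. We claim that
$$\Pr\big[\|x-z\|\le s\big]\ge\frac{(s/R)^d}{3d}\qquad\text{whenever }\|x\|\le R.\tag{9}$$
The volume of $B(0,t)\cap B(x,s)$ is nonincreasing in $\|x\|$, so assume $\|x\|=R$. The intersection then contains a double cone over a $(d-1)$-dimensional ball of radius $st/R$. The total height of the double cone is
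$$s+t-R=\frac{2st}{s+t+R}\ge\frac{2st}{3R}.$$
The Lebesgue volume of the unit ball of $\mathbb R^{d-1}$ is at least half that of the unit ball of $\mathbb R^d$. So the double cone has normalized volume at least $(st/R)^d/(3d)$. Dividing by $t^d$ gives (9).

1. We may take $x=0$ and $R>1$. By (9) with $s=1$,
$$\alpha\ge\mathbb E_z\,\mu(B(z,1))\ge\frac{\mu(B(0,R))}{3dR^d}.$$

2. Take a $1/(\lambda d)$-net of the unit ball of size at most $(3\lambda d)^d=2^{O(d\log d)}$. Apply (9) with $R=1$ and $s=(1-1/d)/\lambda$. A random center is within distance $s$ of a given net point with probability at least $\lambda^{-d}/(12d)$. So with probability at least $1/2$, a set of $O(d^2\log d)\lambda^d$ independent centers comes within distance $s$ of every net point. The balls of radius $1/\lambda$ around these centers then cover the unit ball. ∎
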